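\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\title{Rapid Stabilization in a Scale of State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\om}{\omega}
\newcommand{\Tom}{T_{\omega}}
\newcommand{\eom}{e_{\omega}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Hf}{H_{\mathrm{fin}}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{deff}{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}

\begin{document}
\begin{abstract}
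Komornik's explicit feedback stabilizes a time-reversible linear system, at any prescribed rate, in the Hilbert space where the direct and observability inequalities hold. Under the same hypotheses, we prove that the same feedback gives a strongly continuous group, with no loss in the decay rate, on the Sobolev spaces $H_s$ of the generator for all $|s|<1/2$. More generally, this holds on every Banach space obtained by measuring frequency blocks in a sequence lattice on which the discrete Hilbert transform is bounded, and no other lattice works for all systems. For $|s|\ge 1/2$ we give a necessary condition and a sufficient condition that differ by an arbitrarily small amount of regularity, and an exact criterion when there are finitely many controls. No eigenvector basis or spectral gap is assumed. Under the usual multiplier condition, we find the exact range of $s$ for the wave and Schr\"odinger equations with Dirichlet control in any dimension.
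\end{abstract}
\maketitle

\section{Introduction}\label{Intro}
Let $A$ generate a strongly continuous group on a Hilbert space $H$, and let $B$ be a possibly unbounded control operator. We study the system
\begin{equation*}
\begin{cases}
x'(t)=Ax(t)+Bu(t),\\
x(0)=x_0.
\end{cases}
\end{equation*}
\emph{Rapid stabilization} asks, for each $\om>0$, for a law $u=Fx$ under which the system is well-posed and its solutions are $O(e^{-\om t})$.

The use of an inverse Gramian for this purpose goes back to D. L. Lukes \cite{Lukes} and D. L. Kleinman \cite{Kleinman} for matrices, and to M. Slemrod \cite{Slemrod} for bounded control operators. V. Komornik \cite{K97} reached boundary control problems with
\begin{equation*}
F=-B^*\Lambda^{-1},\qquad \Lambda=\int_0^{\Tom}\eom(t)\,e^{-tA}BB^*e^{-tA^*}dt,
\end{equation*}
where $\eom$ is a suitable weight. A. Vest \cite{Vest} then proved that this feedback defines a group on $H$, identified its generator and justified the decay estimate. Related feedbacks are due to J. M. Urquiza \cite{Urquiza}, to Y. Ma, G. Wang and H. Yu \cite{MWY}, who weakened the observability assumption, and to H.-M. Nguyen \cite{Nguyen}, who also treated nonlinear systems.

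These theorems are set in a space where $B$ is admissible and an observability inequality holds, which leaves little freedom. For the Schr\"odinger equation with Dirichlet control, this space is $H^{-1}(\Omega)$ rather than $L^2(\Omega)$. One would like to know what the feedback does in other norms.

For Gramians with a smooth, compactly supported weight, regularity is preserved, as shown by B. Dehman and G. Lebeau \cite{DL} and by S. Ervedoza and E. Zuazua \cite{EZ}. This does not apply to $\Lambda$: the jump of $\eom$ at $t=0$ is what produces the feedback.

Stabilization in a range of spaces has been obtained by another method, Fredholm backstepping. For skew-adjoint operators with well separated eigenvalues of size $k^\alpha$, $\alpha>1$, L. Gagnon, A. Hayat, S. Xiang and C. Zhang \cite{GHXZ} reach the Sobolev spaces $H_s$ of $A$ with $|s|<1-\frac1{2\alpha}$. A. Hayat and E. Loko \cite{HL} extended this to Riesz bases of eigenvectors and to less regular control coefficients. They emphasize that admissibility and exact controllability, usually required by Gramian methods, may then both fail. Estimates in terms of the decay rate were obtained in \cite{GHMXZ}. The last two works also cover parabolic equations, which we do not consider. All three require finitely many controls and a spectral gap that grows with the frequency.

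\bigskip
We keep the hypotheses and the feedback of \cite{K97,Vest}, recalled in section \ref{Review}, and strengthen the conclusion in two ways.
\begin{itemize}
\item[\textbullet] In section \ref{WP}, we prove that the generation of a group, the description of its generator and the decay estimate remain true in $H_s$ for $|s|<1/2$; the result of \cite{Vest} is the case $s=0$. This is an instance of Theorem \ref{thmA}: a lattice norm on the frequency blocks is suitable for all systems if and only if the discrete Hilbert transform is bounded for that norm.
\item[\textbullet] In section \ref{Range}, we study the set of all suitable exponents for a given system (Theorem \ref{thmB}). It is a symmetric interval. For $s\ge1/2$ to belong to it, it is necessary that $BB^*$ be bounded from $H_s$ to $H_{s-1}$, and sufficient that it be bounded from $H_{s-\eps}$ to $H_{s-1}$ for some $\eps>0$. With finitely many controls, $s$ is suitable exactly when $B$ takes its values in $H_{|s|-1}$.
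\end{itemize}
The last criterion gives back the range $|s|<1-\frac1{2\alpha}$ in the setting of \cite{GHXZ}, now for Komornik's feedback, and shows that it is exact for this feedback. Section \ref{Examples} treats multidimensional boundary control problems. It also shows that, with infinitely many controls, the necessary condition is not always sufficient. We have no exact criterion in terms of $B$ alone in that case.

\section{The feedback and the state spaces}\label{Review}
\subsection{Standing hypotheses}
The complex Hilbert spaces $H$ and $U$ are identified with their duals. A norm without a subscript is that of $H$, of $U$, or of a bounded operator. Throughout the paper we assume:
\begin{itemize}
\item[\textbullet] {\bf(H1)} $A$ generates a strongly continuous group on $H$.
\item[\textbullet] {\bf(H2)} $B\in\cL(U,D(A^*)')$.
\item[\textbullet] {\bf(H3)} For each $T>0$ there is $c_1(T)$ such that
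\[\int_0^T\|B^*e^{-tA^*}y\|^2dt\le c_1(T)\|y\|^2,\qquad y\in D(A^*).\]
\item[\textbullet] {\bf(H4)} For some $T>0$, fixed from now on, there is $c_2(T)>0$ such that
\[\int_0^T\|B^*e^{-tA^*}y\|^2dt\ge c_2(T)\|y\|^2,\qquad y\in D(A^*).\]
\end{itemize}
To speak of frequencies for a general group, we use a version of M. Haase's decomposition theorem \cite{Haase}. Commutators $[N,Z]=NZ-ZN$ are understood as forms on $D(N)$.

\begin{lem}\label{normal}
For a suitable equivalent inner product on $H$, we have
\[A=iN+A_0,\]
where $N$ is self-adjoint with spectrum in $\Z$, and $A_0$ and $[N,A_0]$ are bounded. For every integer $k\ge0$, $D(N^k)=D(A^k)=D(A^{*k})$, and $A_0$, $A_0^*$ are bounded on this space.
\end{lem}
\begin{proof}
Take $\chi\in C_c^\infty(\R)$ nonnegative with integral $1$, and set
\[Q_j:=\int\chi^{(j)}(t)e^{tA^*}e^{tA}dt,\qquad C_j:=Q_0^{-1}Q_j.\]
The inner product $(x,y):=\la Q_0x,y\ra$ is equivalent to the given one, and the $C_j$ are self-adjoint for it. An integration by parts gives
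\[(C_jAx,y)+(C_jx,Ay)=-(C_{j+1}x,y),\qquad x,y\in D(A).\]
For $j=0$, this says that the group generated by $A_1:=A+C_1/2$ is unitary. Thus $A_1$ is skew-adjoint, and the new adjoint of $A$ is $-A-C_1$. For general $j$, it follows that $C_j$ preserves $D(A)$ and
\[AC_j=C_jA+C_{j+1}-C_1C_j.\]
By induction on $k$, every $C_j$ is bounded on $D(A^k)$. Hence $A$, $A_1$ and $A+C_1$ have the same iterated domains. We take for $N$ the integer part of $-iA_1$. Then $A_0=(A_1-iN)-C_1/2$, where the first term is bounded and commutes with $N$.
\end{proof}

From now on $H$ carries this inner product. The hypotheses are unaffected. So is the feedback, since $B^*$ and $\Lambda$ become $B^*Q_0$ and $\Lambda Q_0$. If $A$ is skew-adjoint, then $Q_0=I$.

\subsection{The state spaces}
Let $\Pi_n$ be the orthogonal projection onto $\ker(N-n)$, and let $\Hf$ be the algebraic sum of the spaces $\Pi_nH$. For skew-adjoint $A$, $\Pi_n$ is the spectral projection of $-iA$ on $[n,n+1)$. We write $\la n\ra:=1+|n|$.

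Let $\Sigma\subset\Z$ contain the spectrum of $N$; one may always take $\Sigma=\Z$. By a \emph{lattice} we mean a Banach space $\cE$ of complex sequences indexed by $\Sigma$ such that
\begin{itemize}
\item[\textbullet] the finitely supported sequences form a dense subspace of $\cE$;
\item[\textbullet] if $b\in\cE$ and $|a_n|\le|b_n|$ for all $n$, then $a\in\cE$ and $\|a\|_\cE\le\|b\|_\cE$.
\end{itemize}
The associated state space $X=H_\cE$ consists of the formal series $x=\sum x_n$, $x_n\in\Pi_nH$, such that $(\|x_n\|)_n\in\cE$, with
\[\|x\|_X:=\big\|(\|x_n\|)_n\big\|_\cE.\]
The partial sums of $x$ converge to $x$ in $X$. We set $X_{\pm1}:=\{x:\la N\ra^{\pm1}x\in X\}$.

The \emph{Sobolev space} $H_s$, $s\in\R$, corresponds to the norm $\|x\|_s:=\|\la N\ra^sx\|$. By Lemma \ref{normal}, these spaces form the interpolation scale through $H_k=D(A^k)$ and $H_{-k}=D(A^{*k})'$.

For an operator $Z$ defined at least on $\Hf$, we write $Z\in\cL(X,Y)$ if $\|Zx\|_Y\le c\|x\|_X$ on $\Hf$, and we keep the name $Z$ for the continuous extension. If $Z$ belongs to both $\cL(H)$ and $\cL(X)$, we say that it \emph{acts on $X$}. Its two realizations agree on $H\cap X$, because partial sums converge in both spaces. In particular, products of such operators act on $X$.

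We shall use the following facts freely.
\begin{itemize}
\item[\textbullet] If $Z$ acts on $H_s$, then $Z^*$ acts on $H_{-s}$ and, by interpolation, $Z$ acts on $H_r$ for $r$ between $0$ and $s$. If $Z$ is self-adjoint, it thus acts on $H_r$ for $|r|\le|s|$.
\item[\textbullet] $A_0$, $A_0^*$, $e^{tA}$ and $e^{tA^*}$ act on every $H_s$, locally uniformly in $t$. We still write $A$ for $iN+A_0\in\cL(H_s,H_{s-1})$.
\item[\textbullet] Since $NZ=ZN+[N,Z]$,
\begin{equation}\label{gain}
\text{if $Z$ and $[N,Z]$ act on $H_r$, then $Z$ acts on $H_{r+1}$.}
\end{equation}
\end{itemize}

\subsection{Komornik's feedback}
Fix $\om>0$ and put $\Tom:=T+\frac1{2\om}$, $\theta:=e^{-2\om T}$ and
\[\eom(t):=\begin{cases}e^{-2\om t},&0\le t\le T,\\ 2\om\theta(\Tom-t),&T\le t\le\Tom.\end{cases}\]
We abbreviate
\[K:=BB^*\in\cL(H_1,H_{-1}),\qquad \tau_tZ:=e^{-tA}Ze^{-tA^*}.\]
By (H3), the following integrals of forms define bounded nonnegative operators on $H$:
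\[\Lambda:=\int_0^{\Tom}\eom(t)\tau_tK\,dt,\quad G_1:=\int_0^Te^{-2\om t}\tau_tK\,dt,\quad G_2:=\theta\int_T^{\Tom}\tau_tK\,dt.\]
By (H4), $\Lambda$ is invertible. We set
\[P:=\Lambda^{-1},\qquad F:=-B^*P,\qquad R:=2\om(G_1+G_2)=-\int_0^{\Tom}\eom'(t)\tau_tK\,dt.\]
For $Z\in\cL(H)$, let
\[\delta Z:=AZ+ZA^*=i[N,Z]+A_0Z+ZA_0^*.\]
Integrating by parts, for vectors in $H_2$ and then by density in $H_1$, we obtain
\begin{gather}
\delta\Lambda=K-R,\label{ARE}\\
\delta G_1=K-\theta\tau_TK-2\om G_1,\qquad \delta G_2=\theta(\tau_TK-\tau_{\Tom}K).\label{Gj}
\end{gather}
Equation \eqref{ARE} is the Riccati equation of \cite{K97}. It can also be written
\begin{equation}\label{comm}
i[N,\Lambda]=K+W,\qquad W:=-R-A_0\Lambda-\Lambda A_0^*\in\cL(H).
\end{equation}
Finally, let $V(t)$ be the group generated on $H$ by
\[A_V:=-A^*-PR=iN+W_1,\qquad W_1:=-A_0^*-PR.\]

\begin{thm}[Komornik \cite{K97}, Vest \cite{Vest}]\label{KV}
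The group $S(t):=\Lambda V(t)P$ has generator $A+BF$ with domain $\Lambda H_1$, the sum being computed in $H_{-1}$. For $x\in H$ and $t\ge0$,
\[\la PS(t)x,S(t)x\ra\le e^{-2\om t}\la Px,x\ra.\]
\end{thm}

\begin{deff}
We say that $F$ \emph{stabilizes the system in} $X=H_\cE$ if:
\begin{itemize}
\item[(S1)] the operators $S(t)$ act on $X$ and form a strongly continuous group there;
\item[(S2)] $A_0$, $\Lambda$ and $P$ act on $X$, $BB^*\in\cL(X_1,X_{-1})$, and the generator of this group is $A-BB^*P$ with domain $\Lambda X_1$;
\item[(S3)] there is a constant $M$ such that $\|S(t)\|_{\cL(X)}\le M\|S(t)\|_{\cL(H)}$ for all $t\in\R$.
\end{itemize}
\end{deff}
Property (S3) transfers to $X$ any decay estimate known in $H$. In particular,
\begin{equation}\label{decay}
\|S(t)x_0\|_X\le M_\om e^{-\om t}\|x_0\|_X\quad(t\ge0),\qquad M_\om:=M(\|\Lambda\|\|P\|)^{1/2}.
\end{equation}

The conjugation argument of \cite{Vest} reduces (S1) and (S2) to boundedness properties.
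\begin{lem}\label{reduce}
If $A_0$, $A_0^*$, $\Lambda$, $P$ and $R$ act on $X$, then {\rm(S1)} and {\rm(S2)} hold.
\end{lem}
\begin{proof}
The operator $iN$, with domain $X_1$, generates a strongly continuous group of isometries of $X$. Since $W_1$ acts on $X$, the operator $A_V$ generates a group on $X$, with the same domain. The Dyson--Phillips series shows that this group agrees with $V(t)$ on $H\cap X$. Hence $S(t)$ is a strongly continuous group on $X$, with generator $\Lambda A_VP$ on $\Lambda X_1$. By \eqref{ARE},
\begin{equation}\label{conj}
\Lambda A_Vy=A\Lambda y-Ky,\qquad y\in\Hf.
\end{equation}
This shows that $K\in\cL(X_1,X_{-1})$, and the identity extends to $y\in X_1$.
\end{proof}

\section{Well-posedness of the closed-loop problem in lattice norms}\label{WP}
The \emph{discrete Hilbert transform} of a finitely supported sequence on $\Sigma$ is
\[(\cT a)_n:=\sum_{m\in\Sigma,\ m\ne n}\frac{a_m}{n-m},\qquad n\in\Sigma.\]

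\begin{thm}\label{thmA}
Let $\cE$ be a lattice on $\Sigma\subset\Z$. The following are equivalent.
\begin{itemize}
\item[(i)] $\cT$ is bounded on $\cE$.
\item[(ii)] For every system satisfying {\rm(H1)--(H4)} such that $\Sigma$ contains the spectrum of $N$, and for every $\om>0$, the feedback $F$ stabilizes the system in $H_\cE$.
\end{itemize}
In particular, under {\rm(H1)--(H4)} alone, $F$ stabilizes the system in $H_s$ for all $|s|<1/2$.
\end{thm}

\begin{rk}
Let $1<p<\infty$. By \cite{HMW}, $\cT$ is bounded on $\Z$ for the norm $(\sum v_n|a_n|^p)^{1/p}$ if and only if
\[\sup_J\Big(\frac1{|J|}\sum_{n\in J}v_n\Big)\Big(\frac1{|J|}\sum_{n\in J}v_n^{-1/(p-1)}\Big)^{p-1}<\infty,\]
where $J$ runs over the finite intervals of $\Z$. So the theorem applies to all these weighted spaces. The choice $p=2$, $v_n=\la n\ra^{2s}$, $|s|<1/2$, gives its last assertion.
\end{rk}

\begin{rk}
One cannot simply apply Theorem \ref{KV} in $H_s$. Suppose that $A$ is skew-adjoint with an unbounded sequence of eigenvalues. By (H3) and (H4), $\|B^*\varphi\|\asymp\|\varphi\|$ for its eigenvectors. With $H_s$ as state space, (H3) therefore fails if $s>0$, and (H4) fails if $s<0$.
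\end{rk}

The difficulty is to bound the inverse $P$. The key is that the commutator \eqref{comm} is bounded on one side, a property which survives inversion. We combine it with the next lemma.

\begin{lem}\label{key}
Assume {\rm(i)}, and let $Z,Z'\in\cL(H)$. Suppose that, as forms on $\Hf$,
\[i[N,Z]=Z'+\sum_{j=1}^J\pm q_j,\]
where the $q_j$ are nonnegative Hermitian forms with $q_j(x,x)\le\gamma_j\|x\|^2$ for all $n$ and all $x\in\Pi_nH$. Then $Z$ acts on $X=H_\cE$, and
\[\|Z\|_{\cL(X)}\le\|Z\|+c_\cE\Big(\|Z'\|+\sum_j\gamma_j\Big),\]
where $c_\cE$ depends only on $\cE$.
\end{lem}

\begin{rk}
Factorizing a positive commutator is an idea from T. Kato's theory of smooth operators \cite{Kato68}. The threshold $1/2$ is also that of his theorem \cite{Kato61} that $D(L^s)=D(L^{*s})$, $0\le s<1/2$, for maximal accretive $L$. Applied to $A+c$ with the inner product $\la Px,y\ra$, that theorem gives another way to see that $\Lambda H_s=H_s$ in this range.
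\end{rk}

\begin{proof}[Proof of Theorem \ref{thmA}]
In the first three steps we assume (i) and set $X=H_\cE$.

{\bf First step.} \emph{$\Lambda$ and $R$ act on $X$.}
The diagonal blocks $\Pi_n[N,\Lambda]\Pi_n$ vanish. By \eqref{comm}, $\Pi_nK\Pi_n=-\Pi_nW\Pi_n$, so that
\begin{equation}\label{blocks}
\sup_n\|B^*\Pi_n\|<\infty.
\end{equation}
Lemma \ref{key} and \eqref{comm} now show that $\Lambda$ acts on $X$.

By \eqref{blocks} and the Cauchy--Schwarz inequality, $\|B^*y\|\le c\|\la N-n\ra y\|$ for $y\in H_1$, uniformly in $n$. Take $y=e^{-tA^*}x$ with $x\in\Pi_nH$. Since $A^*+in$ commutes with $e^{-tA^*}$,
\[-i(N-n)y=e^{-tA^*}A_0^*x-A_0^*y.\]
Therefore $\la\tau_tKx,x\ra=\|B^*y\|^2\le c\|x\|^2$, uniformly in $n$ and in $t\in[0,\Tom]$. By \eqref{Gj}, Lemma \ref{key} applies to $G_1$ and $G_2$. So $R$ acts on $X$.

{\bf Second step.} \emph{$P$ acts on $X$.}
Put $\Lambda_t:=e^{itN}\Lambda e^{-itN}$ and $a:=\|W\|\|P\|$. For $y\in H_1$, \eqref{comm} gives
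\[\frac d{dt}\la\Lambda_ty,y\ra\ge-\|W\|\|y\|^2\ge-a\la\Lambda y,y\ra.\]
Hence $\Lambda_t\ge(1-at)\Lambda$ for $t\ge0$. Inversion reverses the order of positive invertible operators, so for small $t\ge0$,
\[e^{itN}Pe^{-itN}\le(1-at)^{-1}P,\]
with equality at $t=0$. Taking right derivatives at $0$ on vectors of $H_1$, we find that the form
\[q:=aP-i[N,P]\]
is nonnegative. On $\Pi_nH$ we have $q(x,x)=a\la Px,x\ra\le a\|P\|\|x\|^2$. Lemma \ref{key} thus applies to $i[N,P]=aP-q$.

{\bf Third step.} \emph{The group and its decay.}
The operators $A_0$ and $A_0^*$ have bounded commutators with $N$, so they act on $X$ by Lemma \ref{key}. Lemma \ref{reduce} gives (S1) and (S2). Since $V(t)$ commutes with $iN+W_1$,
\[i[N,V(t)]=V(t)W_1-W_1V(t).\]
One more application of Lemma \ref{key} yields
\[\|V(t)\|_{\cL(X)}\le(1+2c_\cE\|W_1\|)\,\|V(t)\|_{\cL(H)}.\]
Conjugating by $\Lambda$, which is an automorphism of both $H$ and $X$, we obtain (S3).

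{\bf Fourth step.} \emph{The converse.}
Assume (ii). Take $H=\ell^2(\Sigma)$ with its canonical basis $(\varphi_n)$, $U=\C$, $A\varphi_n=in\varphi_n$ and $Bu=u\sum\varphi_n$. Parseval's identity gives (H3) and (H4) with $T=2\pi$, and $H_\cE=\cE$. By \eqref{decay}, the strong integral
\[Y:=\int_0^\infty S(t)e^{-tA}dt\]
is bounded on $H$ and on $\cE$. The vector $v:=Y\varphi_m$ is the image of $\varphi_m$ by the resolvent of $A+BF$ at $im$, so $(im-A)v-BFv=\varphi_m$. The $m$-th coordinate of this equation gives $Fv=-1$. The others then give $v_n=1/(i(n-m))$. Hence $\cT$ is $iY$ with its diagonal removed. This diagonal is a bounded sequence, so $\cT$ is bounded on $\cE$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Krivine's theorem \cite[Theorem 1.f.14]{LTz} states that a bounded operator $\cT$ on a real Banach lattice satisfies
\[\Big\|\Big(\sum_k|\cT a^k|^2\Big)^{1/2}\Big\|\le K_G\|\cT\|\,\Big\|\Big(\sum_k|a^k|^2\Big)^{1/2}\Big\|\]
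for finite families $(a^k)$, where $K_G$ is Grothendieck's constant. Let $(f_m)$ be a finitely supported sequence in any Hilbert space. Expanding it in an orthonormal basis of its real span, we get
\begin{equation}\label{vector}
\big\|(\|(\cT f)_n\|)_n\big\|_\cE\le c_\cE\big\|(\|f_n\|)_n\big\|_\cE.
\end{equation}

Let $\mathcal K_j$ be the Hilbert space obtained from $(\Hf,q_j)$ by taking the quotient by the null vectors and completing. The natural map $\alpha_{j,n}:\Pi_nH\to\mathcal K_j$ has norm at most $\gamma_j^{1/2}$. The hypothesis reads
\[i(n-m)\Pi_nZx_m=\Pi_nZ'x_m+\sum_j\pm\alpha_{j,n}^*\alpha_{j,m}x_m,\qquad x_m\in\Pi_mH.\]
For $x=\sum x_m\in\Hf$, it follows that
\[\|\Pi_nZx\|\le\|Z\|\|x_n\|+\Big\|\sum_{m\ne n}\frac{Z'x_m}{n-m}\Big\|+\sum_j\gamma_j^{1/2}\Big\|\sum_{m\ne n}\frac{\alpha_{j,m}x_m}{n-m}\Big\|_{\mathcal K_j}.\]
We take the norm in $\cE$ and use \eqref{vector}.
\end{proof}

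\begin{rk}
Under (i), the two factors of $BB^*$ make sense separately. Indeed, one column of $\cT$ shows that $(1/\la n\ra)\in\cE$. One row, together with the lattice property, gives $\sum|a_n|/\la n\ra\le c\|a\|_\cE$. By \eqref{blocks}, $B\in\cL(U,X_{-1})$ and $B^*\in\cL(X_1,U)$. Thus $F$ maps the domain of the generator into $U$.
\end{rk}

\section{The range of Sobolev exponents and the decay estimate}\label{Range}
We now fix the system and $\om$. Let $\cI$ be the set of $s\in\R$ such that $S(t)$ acts on $H_s$, uniformly for $0\le t\le1$. This asks only for well-posedness; no decay is required.

\begin{thm}\label{thmB}
Assume {\rm(H1)--(H4)}.
\begin{itemize}
\item[(a)] $s\in\cI$ if and only if $\Lambda$ and $P$ act on $H_s$, and then $F$ stabilizes the system in $H_s$. The set $\cI$ is a symmetric interval containing $(-\frac12,\frac12)$.
\item[(b)] If $\sigma\ge\frac12$ belongs to $\cI$, then $BB^*\in\cL(H_\sigma,H_{\sigma-1})$. In particular, $\cI=(-\frac12,\frac12)$ whenever $B\notin\cL(U,H_{-1/2})$.
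\item[(c)] If $\sigma\ge\frac12$ and $BB^*\in\cL(H_{\sigma-\eps},H_{\sigma-1})$ for some $\eps>0$, then $\sigma\in\cI$. This applies in particular if $\sigma>\frac12$ and $B\in\cL(U,H_{\sigma-1})$.
\item[(d)] If $U$ is finite-dimensional, then $\cI=\{s\in\R:\ B\in\cL(U,H_{|s|-1})\}$.
\end{itemize}
\end{thm}

\begin{rk}
Theorem \ref{KV} defines $F$ only on $\Lambda D(A^*)$. If $B\in\cL(U,H_{-\beta})$ with $0\le\beta<1/2$, part (a) shows that $F=-B^*P$ is bounded from $H_\beta$ to $U$. It is then defined on $D(A)$ as well.
\end{rk}

The operator $R$ is handled by the following lemma.
\begin{lem}\label{lemR}
If $\Lambda$ acts on $H_s$, so does $R$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thmB}]
{\bf First step.} \emph{If $\Lambda$ and $P$ act on $H_s$, then $F$ stabilizes the system in $H_s$.}
Lemmas \ref{lemR} and \ref{reduce} give (S1) and (S2). Since $P$ and $R$ are self-adjoint, $W_1$ and $W_1^*$ act on $H_k$ for all integers $0\le k\le|s|$. For such $k$, the norm of $H_{k+1}$ is equivalent to $\|y\|_k+\|A_Vy\|_k$. As $V(t)$ commutes with $A_V$,
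\[\|V(t)\|_{\cL(H_{k+1})}\le c\,(1+\|W_1\|_{\cL(H_k)})^2\,\|V(t)\|_{\cL(H_k)}.\]
The same argument applies to $V(t)^*$, whose generator is $-iN+W_1^*$. By iteration, duality and interpolation, $\|V(t)\|_{\cL(H_s)}\le c\|V(t)\|_{\cL(H)}$ with $c$ independent of $t$. This gives (S3).

{\bf Second step.} \emph{If $s\in\cI$, then $\Lambda$ and $P$ act on $H_s$.}
We recover these operators by averaging the closed-loop group. Take $0<h\le1$ and a nonnegative $\chi\in C_c^\infty(0,h)$ with integral $1$. Set
\[Y_j:=\int\chi^{(j)}(t)V(t)Pe^{-itN}dt,\qquad Y_j':=\int\chi^{(j)}(t)e^{-itN}\Lambda V(t)dt.\]
Since $W_1$ is bounded, $\|V(t)-e^{itN}\|=O(t)$. Hence $Y_0$ and $Y_0'$ are within $O(h)$ of self-adjoint operators bounded below by $\|\Lambda\|^{-1}$ and $\|P\|^{-1}$ respectively. We fix $h$ so small that $Y_0$ and $Y_0'$ are invertible on $H$. An integration by parts gives
\begin{equation}\label{Yj}
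i[N,Y_j]=-Y_{j+1}-W_1Y_j,\qquad i[N,Y_j']=Y_{j+1}'+Y_j'W_1.
\end{equation}
In particular $t\mapsto e^{itN}Y_0e^{-itN}$ is strongly $C^1$. Differentiating its inverse, we get
\begin{equation}\label{Yinv}
[N,Y_0^{-1}]=-Y_0^{-1}[N,Y_0]Y_0^{-1},
\end{equation}
and similarly for $Y_0'$.

Suppose that $\Lambda$ and $P$ act on $H_k$ for an integer $0\le k<|s|$; they do act on $H_0$. Then $W_1$ and $W_1^*$ act on $H_0,\dots,H_k$, by Lemma \ref{lemR}. From \eqref{Yj} and \eqref{gain}, all the $Y_j$ act successively on $H_1,\dots,H_{k+1}$. From \eqref{Yinv} and \eqref{gain}, so does $Y_0^{-1}$. The adjoint identities give the same for $(Y_0^{-1})^*$. Thus $Y_0^{-1}$ acts on $H_r$ for $|r|\le k+1$, and likewise $(Y_0')^{-1}$.

Let $r$ have the sign of $s$, with $|r|=\min(k+1,|s|)$. By interpolation, $r\in\cI$. Therefore
\[\Lambda Y_0=\int\chi(t)S(t)e^{-itN}dt\quad\text{and}\quad Y_0'P=\int\chi(t)e^{-itN}S(t)dt\]
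act on $H_r$. Consequently $\Lambda$ and $P$ act on $H_r$, hence on $H_{|r|}$. We reach $|s|$ after finitely many steps.

The last sentence of (a) now follows from the self-adjointness of $\Lambda$ and $P$, and from Theorem \ref{thmA}.

{\bf Third step.} \emph{Proof of} (b).
Since $|\sigma-1|\le\sigma$, the operators $\Lambda$ and $R$ act on both $H_\sigma$ and $H_{\sigma-1}$. Hence
\[K=A\Lambda+\Lambda A^*+R\in\cL(H_\sigma,H_{\sigma-1}).\]
If $\frac12\in\cI$, this gives $\|B^*y\|^2=\la Ky,y\ra\le c\|y\|_{1/2}^2$, that is, $B\in\cL(U,H_{-1/2})$.

{\bf Fourth step.} \emph{Proof of} (c).
If $\sigma>\frac12$ and $B\in\cL(U,H_{\sigma-1})$, then $K\in\cL(H_{1-\sigma},H_{\sigma-1})$. So the second assertion follows from the first with $\eps=2\sigma-1$.

Since $K$ is symmetric, the hypothesis also gives $K\in\cL(H_{1-\sigma},H_{\eps-\sigma})$. If $\sigma=\frac12$, this is the hypothesis for $\frac12+\eps$; so we may assume $\sigma>\frac12$. Decreasing $\eps$, we may also assume $\eps\le\min(1,2\sigma-1)$. Put $\beta:=(1-\eps)/2\in[0,\frac12)$. Interpolating between the two bounds on $K$, we obtain
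\begin{equation}\label{Kr}
K\in\cL(H_{r-\eps},H_{r-1}),\qquad 1-\beta\le r\le\sigma.
\end{equation}
We know that $\beta\in\cI$. It suffices to show that, if $\rho\in\cI$ and $\rho\ge\beta$, then $r:=\min(\rho+\eps,\sigma)$ belongs to $\cI$.

We have $1-\beta\le r\le\sigma$, $|r-1|\le\rho$ and $0\le r-\eps\le\rho$. So $\Lambda$, $P$ and $R$ act on $H_{r-1}$ and on $H_{r-\eps}$. By \eqref{conj},
\[iN\Lambda y=Ky+\Lambda A_Vy-A_0\Lambda y,\]
and \eqref{Kr} shows that $\Lambda$ acts on $H_r$. We claim that $\Lambda H_r=H_r$.

Write $A-KP=iN+Z$, where $Z:=A_0-KP\in\cL(H_{r-\eps},H_{r-1})$. As $\lambda\to+\infty$,
\[\|(\lambda-iN)^{-1}\|_{\cL(H_{r-1},H_{r-\eps})}\le\sup_n\frac{\la n\ra^{1-\eps}}{|\lambda-in|}\longrightarrow0.\]
Hence, for large $\lambda$, the map
\[\lambda-A+KP=\big(I-Z(\lambda-iN)^{-1}\big)(\lambda-iN):H_r\to H_{r-1}\]
is injective. By the first step, the restriction of $A-KP$ to $\Lambda H_r$ generates a group on $H_{r-1}$. So, for large $\lambda$, the above map already sends the subspace $\Lambda H_r$ onto $H_{r-1}$. This proves the claim.

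For $x\in H_r$ we may now use \eqref{conj} with $y=Px\in H_r$, which gives
\begin{equation}\label{Pbound}
iNPx=P(Ax-KPx)-W_1Px.
\end{equation}
The right-hand side is bounded in $H_{r-1}$ by $c\|x\|_r$. Thus $P$ acts on $H_r$, and $r\in\cI$.

{\bf Fifth step.} \emph{Proof of} (d).
Put $\sigma=|s|$. If $\sigma<\frac12$, then $s\in\cI$, and $B\in\cL(U,H_{\sigma-1})$ by \eqref{blocks}. Let $\sigma\ge\frac12$. As $U$ is finite-dimensional, $B^*\Hf=(\ker B)^\perp$, so $BU=K\Hf$. The condition is therefore necessary by (b). It is sufficient by (c) if $\sigma>\frac12$.

There remains the case $\sigma=\frac12$, with $B\in\cL(U,H_{-1/2})$. Set $b_n:=\|\Pi_nB\|$. If $(u_j)$ is an orthonormal basis of $U$, then
\[\sum_n\frac{b_n^2}{\la n\ra}\le\sum_j\|Bu_j\|_{-1/2}^2<\infty.\]
For $\lambda\ge1$, let $w_n:=(\lambda+|n|)^{1/2}$ and $w:=\sum w_n\Pi_n$. By \eqref{comm}, the blocks of $w\Lambda w^{-1}-\Lambda$ are $\mu_{nm}\Pi_n(K+W)\Pi_m$, where $\mu_{nn}=0$ and, for $n\ne m$,
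\[\mu_{nm}=\frac{w_n-w_m}{i(n-m)w_m},\qquad|\mu_{nm}|\le\frac1{w_m(w_n+w_m)}.\]
The blocks coming from $K$ have norm at most $b_nb_m/(w_nw_m)$. They define an operator of norm at most $\sum b_n^2/w_n^2$, which tends to $0$ as $\lambda\to\infty$. For those coming from $W$, the Cauchy--Schwarz inequality gives
\[\sum_n\Big\|\sum_m\mu_{nm}\Pi_nWx_m\Big\|^2\le\Big(\sum_mw_m^{-4}\Big)\sum_m\|Wx_m\|^2\le\frac c\lambda\|W\|^2\|x\|^2.\]
So $w\Lambda w^{-1}\to\Lambda$ in $\cL(H)$. For large $\lambda$ this operator is invertible, which means that $\Lambda$ is an automorphism of $H_{1/2}$. We conclude by (a).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemR}]
By self-adjointness we may take $s\ge0$. We cancel the terms containing $K$ in \eqref{Gj} by setting
\[Z_1:=G_1-\Lambda+\theta\tau_T\Lambda,\qquad Z_2:=G_2-\theta(\tau_T\Lambda-\tau_{\Tom}\Lambda).\]
Since $\delta$ commutes with $\tau_t$, \eqref{ARE} and \eqref{Gj} give
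\[\delta Z_1=R-\theta\tau_TR-2\om G_1,\qquad\delta Z_2=\theta(\tau_TR-\tau_{\Tom}R).\]
Suppose that $G_1$ and $G_2$ act on $H_r$ for some $r\in[0,s]$, as they do for $r=0$. Then $Z_j$ and $\delta Z_j$ act on $H_r$, and so does $[N,Z_j]$. By \eqref{gain}, $Z_j$ acts on $H_{r+1}$. Hence $G_1$ and $G_2$ act on $H_{\min(r+1,s)}$. Iterating, we reach $H_s$.
\end{proof}

The proofs also show that the change of space costs little when $\om$ is large.
\begin{prop}\label{cost}
Fix $A$, $B$ and $T$. Let $X$ be either $H_\cE$ with $\cT$ bounded on $\cE$, or $H_s$ with $|s|\le\sigma$ and $\sigma$ as in Theorem \ref{thmB}{\rm(c)}. There are constants $C$ and $d$ such that, for all $\om\ge1$, \eqref{decay} holds with
\[M_\om\le C(\om+\|P\|)^d.\]
If moreover {\rm(H4)} holds in every time $t\in(0,T]$ with $c_2(t)\ge\exp(-ct^{-\gamma})$, for some $c,\gamma>0$, then $M_\om\le\exp(C'\om^{\gamma/(1+\gamma)})$ with $C'$ independent of $\om\ge1$.
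\end{prop}
\begin{proof}
For $\om\ge1$ we have $\Tom\le T+\frac12$. So $\Lambda$, $G_1$, $G_2$ are bounded in $\cL(H)$ uniformly in $\om$, while $\|R\|+\|W\|\le C\om$ and $\|W_1\|\le C(1+\om\|P\|)$. Each use of Lemma \ref{key} in the proof of Theorem \ref{thmA} therefore gives a bound that is polynomial in $\om+\|P\|$.

Lemma \ref{lemR} and the first and fourth steps above only add, multiply and interpolate such bounds, a number of times that does not depend on $\om$. The parameter $\lambda$ of the fourth step serves only to prove surjectivity; the bound on $P$ comes from \eqref{Pbound}. This proves the first assertion.

For the second, observe that $\Lambda\ge e^{-2\om t}c_2(t)I$ for $0<t\le T$, and take $t=T\om^{-1/(1+\gamma)}$.
\end{proof}

\section{Examples}\label{Examples}
\subsection{Dirichlet control}
Let $\Omega\subset\R^d$ be a smooth bounded domain with outer normal $\nu$. Let $\Gamma_0$ be an open part of $\partial\Omega$ containing $\{\xi:(\xi-\xi_0)\cdot\nu(\xi)>0\}$ for some $\xi_0$. We take $U=L^2(\Gamma_0)$, extend controls by zero, and consider
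\[z_{tt}=\Delta z\qquad\text{or}\qquad iz_t+\Delta z=0,\qquad\text{with }z=u\text{ on }\partial\Omega.\]
Hypotheses (H1)--(H4) hold for the wave equation in $H=L^2(\Omega)\times H^{-1}(\Omega)$ \cite{Lions}, and for the Schr\"odinger equation in $H=H^{-1}(\Omega)$ \cite{LT,Mach}.

Let $\Delta_D$ be the Dirichlet Laplacian and $D^r:=D((-\Delta_D)^{r/2})$, extended to $r<0$ by duality. Let $u^h$ be the harmonic extension of $u$. We use the following facts from \cite{LM}.
\begin{itemize}
\item[\textbullet] $D^r=H^r(\Omega)$ for $-\frac32<r<\frac12$.
\item[\textbullet] The map $u\mapsto u^h$ is bounded from $U$ to $H^{1/2}(\Omega)$.
\item[\textbullet] Every $f\in D^{1/2}$ satisfies $\int_\Omega|f|^2/\operatorname{dist}(\cdot,\partial\Omega)<\infty$.
\end{itemize}
If $u\ne0$ is smooth on $\Gamma_0$, then $|u^h|$ is bounded below near some point of $\Gamma_0$, so $u^h\notin D^{1/2}$.

\begin{prop}
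Let $\om>0$. Komornik's feedback stabilizes the wave equation in $D^s\times D^{s-1}$ if and only if $|s|<\frac12$. It stabilizes the Schr\"odinger equation in $D^r$ if and only if $-\frac52<r<\frac12$; in particular, it does so in $L^2(\Omega)$.
\end{prop}
\begin{proof}
For the wave equation, $H_s=D^s\times D^{s-1}$ and $Bu=(0,-\Delta_Du^h)$. Thus $Bu\in H_{-1/2}$ means $u^h\in D^{1/2}$, which fails for smooth $u\ne0$. We conclude by Theorem \ref{thmB}(a) and (b).

For the Schr\"odinger equation, $H_s=D^{2s-1}$ and $Bu=-i\Delta_Du^h$. Thus $Bu\in H_{\sigma-1}$ means $u^h\in D^{2\sigma-1}$, and $B\in\cL(U,H_{\sigma-1})$ for all $\sigma<\frac34$. By Theorem \ref{thmB}(c), $\cI$ contains $(-\frac34,\frac34)$. If $\varphi$ is an eigenfunction, $B^*\varphi$ is a multiple of $\partial_\nu\varphi|_{\Gamma_0}$. It is smooth, and nonzero by (H4). Hence $BB^*\varphi\notin H_{-1/4}$, and $\frac34\notin\cI$ by (b).
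\end{proof}

\subsection{A nonlinear equation}
On $\Omega=(0,\pi)^2$, consider
\[iz_t+\Delta z=\pm|z|^2z,\]
with $\partial_\nu z=u$ on one side $\Gamma_0$ and $\partial_\nu z=0$ on the others. For the linear part, take $H=L^2(\Omega)$ and $U=L^2(\Gamma_0)$. Then $B^*$ is the trace on $\Gamma_0$, up to a factor of modulus one. Expansion in cosines and Parseval's identity give (H3) and (H4) with $T=2\pi$.

For $s\ge0$, $H_s$ is the space of $2\pi$-periodic $H^{2s}$ functions that are even in each variable. By the trace theorem, $B\in\cL(U,H_{-\beta})$ for $\beta>\frac14$. So $\cI$ contains $(-\frac34,\frac34)$.

Fix $s\in(\frac12,\frac34)$. Unlike $H$, the space $H_s$ is an algebra. The closed-loop problem in mild form is
\[z(t)=S(t)z_0\mp i\int_0^tS(t-r)|z(r)|^2z(r)\,dr.\]
Consider the ball of radius $\rho$ for the norm $\sup_{t\ge0}e^{\om t}\|z(t)\|_s$ on continuous functions. By \eqref{decay}, the integral term has norm at most $cM_\om\rho^3/\om$ and Lipschitz constant at most $cM_\om\rho^2/\om$ on this ball. We apply the contraction principle with $\rho=2M_\om\|z_0\|_s$. Thus, for each $\om>0$, all sufficiently small $z_0\in H_s$ give global mild solutions with
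\[\|z(t)\|_s\le2M_\om e^{-\om t}\|z_0\|_s,\qquad t\ge0.\]

\subsection{A borderline system}
We finish with a system for which $B\in\cL(U,H_{-1/2})$ but $\frac12\notin\cI$. So one cannot take $\eps=0$ in Theorem \ref{thmB}(c), nor allow arbitrary $U$ in (d). The mechanism is the unboundedness of triangular truncation, in the spirit of A. McIntosh's example \cite{McI}.

Let $J_j:=\Z\cap[4^j,2\cdot4^j)$ for $j\ge1$, and $H:=\ell^2(\bigcup J_j)$ with its canonical basis $(\varphi_n)$. By Hilbert's inequality, the Hermitian matrix with diagonal $1$ and off-diagonal entries $i/(\pi(j-k))$ lies between $0$ and $2I$. It is therefore the Gram matrix $\la v_k,v_j\ra$ of unit vectors in a Hilbert space $U$. Set
\[A\varphi_n:=in\varphi_n,\qquad B^*\varphi_n:=v_j\quad(n\in J_j).\]
Parseval's identity gives (H3) and (H4) with $T=2\pi$, and
\[\|B^*y\|^2\le2\sum_j\Big|\sum_{n\in J_j}y_n\Big|^2\le2\|y\|_{1/2}^2.\]
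For distinct $n\in J_j$ and $m\in J_k$, integration by parts gives
\[\la\Lambda\varphi_m,\varphi_n\ra=\la v_k,v_j\ra\int_0^{\Tom}\eom(t)e^{-i(n-m)t}dt=\la v_k,v_j\ra\Big(\frac1{i(n-m)}+O(|n-m|^{-2})\Big).\]
Put $\psi_j:=\sum_{n\in J_j}\varphi_n$. Summing, and using the boundedness of $\Lambda$ on $H$ when $j=k$, we find
\[4^{-k}\la\Lambda\psi_k,\psi_j\ra=\begin{cases}\dfrac{\log2}{\pi(j-k)}+O(4^{k-j}),&j>k,\\[2mm] O(4^{j-k}),&j\le k.\end{cases}\]
The vectors $y:=\sum_{k\le p}4^{-k}\psi_k$ and $z:=\sum_{j\le p}\psi_j$ satisfy $\|y\|_{1/2}\|z\|_{-1/2}=O(p)$, whereas
\[\la\Lambda y,z\ra=\frac{\log2}\pi\,p\log p+O(p).\]
Hence $\Lambda$ does not act on $H_{1/2}$, and $\frac12\notin\cI$ by Theorem \ref{thmB}(a).

\begin{thebibliography}{99}

\bibitem{DL}
{\sc B.~Dehman and G.~Lebeau}, {\em Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time}, SIAM J. Control Optim., 48 (2009), pp.~521--550.

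\bibitem{EZ}
{\sc S.~Ervedoza and E.~Zuazua}, {\em A systematic method for building smooth controls for smooth data}, Discrete Contin. Dyn. Syst. Ser. B, 14 (2010), pp.~1375--1401.

\bibitem{GHMXZ}
{\sc L.~Gagnon, A.~Hayat, S.~Marx, S.~Xiang, and C.~Zhang}, {\em Quantitative Fredholm backstepping and rapid stabilization}, arXiv:2605.17941, 2026.

\bibitem{GHXZ}
{\sc L.~Gagnon, A.~Hayat, S.~Xiang, and C.~Zhang}, {\em Fredholm backstepping for critical operators and application to rapid stabilization for the linearized water waves}, arXiv:2202.08321, 2022.

\bibitem{Haase}
{\sc M.~Haase}, {\em A decomposition theorem for generators of strongly continuous groups on Hilbert spaces}, J. Operator Theory, 52 (2004), pp.~21--37.

\bibitem{HL}
{\sc A.~Hayat and E.~Loko}, {\em Rapid stabilization of general linear systems with F-equivalence}, arXiv:2603.04031, 2026.

\bibitem{HMW}
{\sc R.~Hunt, B.~Muckenhoupt, and R.~Wheeden}, {\em Weighted norm inequalities for the conjugate function and Hilbert transform}, Trans. Amer. Math. Soc., 176 (1973), pp.~227--251.

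\bibitem{Kato61}
{\sc T.~Kato}, {\em Fractional powers of dissipative operators}, J. Math. Soc. Japan, 13 (1961), pp.~246--274.

\bibitem{Kato68}
{\sc T.~Kato}, {\em Smooth operators and commutators}, Studia Math., 31 (1968), pp.~535--546.

\bibitem{Kleinman}
{\sc D.~L. Kleinman}, {\em An easy way to stabilize a linear constant system}, IEEE Trans. Automat. Control, 15 (1970), p.~692.

\bibitem{K97}
{\sc V.~Komornik}, {\em Rapid boundary stabilization of linear distributed systems}, SIAM J. Control Optim., 35 (1997), pp.~1591--1613.

\bibitem{LT}
{\sc I.~Lasiecka and R.~Triggiani}, {\em Optimal regularity, exact controllability and uniform stabilization of Schr\"odinger equations with Dirichlet control}, Differential Integral Equations, 5 (1992), pp.~521--535.

\bibitem{LTz}
{\sc J.~Lindenstrauss and L.~Tzafriri}, {\em Classical Banach Spaces II}, Springer-Verlag, 1979.

\bibitem{Lions}
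{\sc J.-L. Lions}, {\em Exact controllability, stabilization and perturbations for distributed systems}, SIAM Rev., 30 (1988), pp.~1--68.

\bibitem{LM}
{\sc J.-L. Lions and E.~Magenes}, {\em Non-Homogeneous Boundary Value Problems and Applications I}, Springer-Verlag, 1972.

\bibitem{Lukes}
{\sc D.~L. Lukes}, {\em Stabilizability and optimal control}, Funkcial. Ekvac., 11 (1968), pp.~39--50.

\bibitem{MWY}
{\sc Y.~Ma, G.~Wang, and H.~Yu}, {\em Feedback law to stabilize linear infinite-dimensional systems}, arXiv:2201.06803, 2022.

\bibitem{Mach}
{\sc E.~Machtyngier}, {\em Exact controllability for the Schr\"odinger equation}, SIAM J. Control Optim., 32 (1994), pp.~24--34.

\bibitem{McI}
{\sc A.~McIntosh}, {\em On the comparability of $A^{1/2}$ and $A^{*1/2}$}, Proc. Amer. Math. Soc., 32 (1972), pp.~430--434.

\bibitem{Nguyen}
{\sc H.-M. Nguyen}, {\em Stabilization of control systems associated with a strongly continuous group}, ESAIM Control Optim. Calc. Var., 32 (2026), article 1.

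\bibitem{Slemrod}
{\sc M.~Slemrod}, {\em A note on complete controllability and stabilizability for linear control systems in Hilbert space}, SIAM J. Control, 12 (1974), pp.~500--508.

\bibitem{Urquiza}
{\sc J.~M. Urquiza}, {\em Rapid exponential feedback stabilization with unbounded control operators}, SIAM J. Control Optim., 43 (2005), pp.~2233--2244.

\bibitem{Vest}
{\sc A.~Vest}, {\em Rapid stabilization in a semigroup framework}, arXiv:1301.5744, 2013.

\end{thebibliography}
\end{document}
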